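# Lower Bounds for Subgradient Methods with Consensus Steps under Arbitrary Tuning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how much can be gained by tuning a distributed method that combines local subgradient steps with consensus steps. The consensus weights are symmetric and nonnegative, the objectives are convex and Lipschitz, and the dimension may grow with the communication budget. An observer of the whole network may adaptively choose nonnegative stepsizes and the order of the steps, use unlimited local steps, and return any point. We show that on every network the worst-case error after $T$ consensus steps is still of order $1/\sqrt T$, whereas known methods with dual variables achieve $1/T$. We find the dependence on the network, up to absolute constants, in two settings. With common stepsizes on a vertex-transitive network with second eigenvalue $\lambda\ge0$, the best error using $K$ local steps is of order $\min\{K,1+(1-\lambda)T\}^{-1/2}$. If constraints are allowed and every local step is projected, then on every network the best error for large $T$ is of order $\sqrt{\kappa/T}$, where $\kappa$ is a norm of the pseudoinverse of the weighted Laplacian. Constant parameters attain both rates.**

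## I. INTRODUCTION

In many networked systems, computation is cheap and communication is expensive. An algorithm for such a system should therefore be judged by the accuracy that it obtains from a given number of message exchanges.

Johansson, Keviczky, Johansson and Johansson [1] proposed to minimize a sum of convex functions by following each local subgradient step with $\varphi$ consensus steps. They bounded the limiting error for a constant stepsize and a sufficiently large $\varphi$. They closed by asking how the parameters should be tuned, and whether accuracy is better bought with a smaller stepsize or with more consensus steps.

The room for tuning is large. Stepsizes can be adaptive, or occasionally very long. Consensus can be skipped for many iterations, as in federated averaging. The answer can be extrapolated from the whole history. In this paper we prove that none of this improves the worst-case order $1/\sqrt T$ in the number $T$ of consensus steps. For common stepsizes on vertex-transitive networks with nonnegative second eigenvalue, we obtain the full trade-off between computation and communication. For projected local steps and large $T$, we identify the quantity that governs the error on each network. Our examples have a dimension that grows with the budget.

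Section II defines the class of methods and reviews earlier work. Section III contains supporting lemmas and an upper bound. The lower bounds are proved in Section IV and applied to specific networks in Section V. Section VI lists the cases that remain open.

## II. PROBLEM FORMULATION

We consider $N\ge2$ agents and the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1N\sum_{i=1}^N f^i(x),\tag{1}$$

with optimal value $F^\star$. The objective in [1] is $NF$.

### A. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and a bar for an average over the agents. Constants $R,C>0$ are fixed throughout.

*Definition 1:* An *instance* consists of a closed convex set $\mathcal X\subseteq\mathbb R^M$ containing $0$, convex functions $f^i:\mathbb R^M\to\mathbb R$, and fixed subgradient selections $g^i(x)\in\partial f^i(x)$. All subgradients on $\mathcal X$ have norm at most $C$, and (1) has a minimizer $x^\star$ with $\|x^\star\|\le R$.

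*Assumption 1:* The consensus matrix $W$ is symmetric and entrywise nonnegative, $W\mathbf 1=\mathbf 1$, and $\gamma:=\|W-\mathbf 1\mathbf 1^\intercal/N\|<1$.

This is the assumption of [1] with nonnegativity added, and it holds for the Perron matrices suggested there. We denote the second largest eigenvalue of $W$ by $\lambda$. We call $W$ *vertex-transitive* if it commutes with a transitive group of permutation matrices. We also define

$$\mathcal E(\chi)=\chi^\intercal(I-W)\chi=\frac12\sum_{i,j}W_{ij}(\chi_i-\chi_j)^2,$$

$$\kappa(W)=\frac1N\max_{b\in\{-1,1\}^N}b^\intercal(I-W)^+b,$$

where $^+$ denotes the pseudoinverse. Then

$$4/9\le\kappa(W)\le 1/(1-\lambda).\tag{2}$$

For the first inequality, use $I-W\preceq2I$ and a sign vector with $|\bar b|\le1/3$.

### B. Tuning Rules

The method of [1], with variable parameters, is

$$x^i_{k+1}=\mathcal P_{\mathcal X}\Big[\sum_j[W^{\varphi_k}]_{ij}\big(x^j_k-\alpha_kg^j(x^j_k)\big)\Big].\tag{3}$$

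A second version is proposed in the conclusion of [1]; see also [2]. It reads

$$x^i_{k+1}=\mathcal P_{\mathcal X}\big[v^i_k-\alpha_kg^i(v^i_k)\big],\qquad v^i_k=\sum_j[W^{\varphi_k}]_{ij}x^j_k.\tag{4}$$

*Definition 2:* A *tuning rule* starts from $x^1=\dots=x^N=0$ and performs a finite sequence of operations of two kinds:

- a *local step*, $x^i\leftarrow\mathcal P_{\mathcal X}[x^i-\alpha^ig^i(x^i)]$ for all $i$, with arbitrary $\alpha^i\ge0$;
- a *consensus step*, $x^i\leftarrow\sum_jW_{ij}x^j$ for all $i$.

The rule knows $\mathcal X,W,R,C$. At the start and after every operation, it observes $x^i$, $f^i(x^i)$ and $g^i(x^i)$ for all $i$. It chooses the next operation, and finally an output $\hat x\in\mathcal X$, as an arbitrary and possibly random function of its observations. Its *error* is $\mathbb E F(\hat x)-F^\star$. The rule has *common stepsizes* if $\alpha^1=\dots=\alpha^N$ in every local step.

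Tuning rules include (4) for all $\alpha_k\ge0$ and $\varphi_k\ge0$. When $\mathcal X=\mathbb R^M$, they also include (3). Theorems 1 and 2 use unconstrained examples and thus limit both methods. Theorem 3 uses the projection, and it covers (4) but not (3).

### C. Earlier Results

For general first-order methods with unlimited local computation, the optimal error after $T$ communication rounds is of order $1/T$. Lower bounds are due to Arjevani and Shamir [3] and Scaman et al. [4], and upper bounds to [4] and Lan, Lee and Zhou [5]. In particular, the primal-dual method of [4] reaches accuracy $\epsilon$ with $O(RC/(\epsilon\sqrt{1-\lambda}))$ rounds. The classical bound $\Omega(RC/\sqrt K)$ [6] counts subgradient steps, so it says nothing about communication when local steps are free.

The closest lower bounds for methods without dual variables concern particular parameter choices.

- Duchi, Agarwal and Wainwright [7] show that their dual averaging method needs on the order of the inverse spectral gap many iterations to reach a fixed accuracy.
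- Olshevsky [8] shows that the stepsize $1/\sqrt k$ can fail to be asymptotically network independent, while certain faster decaying stepsizes have this property.
- Colla and Hendrickx [9] compute worst cases numerically for given stepsizes and horizons.
- The lower bounds for local gradient methods in [10], [11] concern smooth functions, a constant stepsize and a prescribed output.

The allocation of consensus steps for gradient descent is studied in [12], [13]. We are not aware of an earlier bound of order $1/\sqrt T$ that holds for all stepsizes, all schedules and all outputs.

## III. SUPPORTING LEMMAS AND AN UPPER BOUND

Our examples are built from the maximum-of-coordinates function familiar from [6]. An agent that knew this function could minimize it alone. We prevent this by adding a variable $z$ that different agents push in opposing directions. An agent soon reaches a region where its own function is constant, and only consensus can move it out again.

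Given an integer $n$ and $\xi>0$, let $\eta=2\xi/3$. For $p\in\mathbb R^n$, $y\in\mathbb R$ and $\sigma=\pm1$, define

$$h(p)=\max_{1\le l\le n}(\xi-p_l),\qquad H_\sigma(p,y)=\max\{h(p),\ \eta+\sigma y\}.$$

Both functions are 1-Lipschitz, and $H_\sigma(\xi\mathbf 1,-\sigma\eta)=0$. The subgradient of a maximum is always taken from the first maximal term in the order written. In particular, the selected subgradient of $h$ is $-e_l$, where $p_l$ is the first smallest coordinate.

Each example is a pair of instances, indexed by $\sigma$ and built from one or more copies of $H_\sigma$. Replacing every $H_\sigma$ by $h$ gives the *reference instance*. Its functions do not depend on $y$, so $y$ stays zero in every run on it.

*Lemma 1:* Suppose that both instances have optimal value $0$, and that their objectives satisfy $F_++F_-\ge2\Delta$ on $\mathcal X$. Suppose that, whenever a given rule is run on the reference instance, every local variable satisfies $h(p)>\eta$ at all times and in every copy. Then the rule has error at least $\Delta$ on one of the two instances.

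*Proof:* Fix the random choices of the rule. Where $y=0$ and $h(p)>\eta$, the three instances return the same values and subgradients. By induction, the three runs coincide and have the same output $\hat x$. Taking expectations in $F_+(\hat x)+F_-(\hat x)\ge2\Delta$ gives the claim. ■

The next lemma interprets $\kappa=\kappa(W)$. Its second part uses the Gaussian projection known from the $\pi/2$ theorem [14].

*Lemma 2:* 1) For all $\chi\in\mathbb R^N$, we have $\|\chi-\bar\chi\mathbf 1\|_1^2\le N\kappa\,\mathcal E(\chi)$. Equality holds for some $\chi\neq0$ with $\bar\chi=0$.

2) For $w^1,\dots,w^N\in\mathbb R^M$, let $\mathcal E(w)$ be the sum of $\mathcal E$ over the $M$ coordinates. Then

$$\Big(\frac1N\sum_i\|w^i-\bar w\|\Big)^2\le\frac{\pi\kappa}{2N}\,\mathcal E(w).$$

*Proof:* 1) Let $G=(I-W)^+$, and let $b$ be a sign vector of $\chi-\bar\chi\mathbf 1$. The Cauchy–Schwarz inequality gives

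$$\|\chi-\bar\chi\mathbf 1\|_1=b^\intercal G(I-W)\chi\le\sqrt{b^\intercal Gb\;\mathcal E(\chi)}.$$

If $b$ attains the maximum defining $\kappa$, then $\chi=Gb$ satisfies $\bar\chi=0$, $\mathcal E(\chi)=N\kappa$ and $\|\chi\|_1\ge b^\intercal\chi=N\kappa$.

2) For a standard Gaussian vector $\omega$, we have $\mathbb E|\omega^\intercal v|=\sqrt{2/\pi}\,\|v\|$. Apply part 1 to $\chi_i=\omega^\intercal w^i$, take expectations, and use Jensen's inequality and $\mathbb E\,\mathcal E(\chi)=\mathcal E(w)$. ■

We now record what constant parameters achieve. The argument refines the usual distance estimate, as in [2].

*Proposition 1:* Let Assumption 1 hold, let $K,\varphi\ge1$, and put $\kappa_\varphi=\kappa(W^\varphi)$. Repeat $K$ times a local step with stepsize $\alpha=R/(C\sqrt{K(\kappa_\varphi+3)})$, followed by $\varphi$ consensus steps. Let $x_k^i$ be the local variables after $k$ repetitions. Then, on every instance, $\hat x=\frac1K\sum_{k=1}^K\bar x_k$ satisfies

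$$F(\hat x)-F^\star\le RC\sqrt{(\kappa_\varphi+3)/K}.$$

*Proof:* Write $A=W^\varphi$ and $u^i_k=\mathcal P_{\mathcal X}[x^i_k-\alpha g^i(x^i_k)]$, so that $x_{k+1}=Au_k$. Define

$$V_k=\frac1N\sum_i\|x^i_k-x^\star\|^2,\qquad \Phi_k=\frac1N\sum_if^i(x^i_k)-F^\star,$$

$$D_k=\frac1N\sum_{i,j}[I-A^2]_{ij}\,(u^i_k)^\intercal u^j_k\ge0.$$

Multiplication by $A$ reduces the mean squared distance to $x^\star$ by exactly $D_k$. Nonexpansiveness of the projection and the subgradient inequality therefore give

$$2\alpha\Phi_k\le V_k-V_{k+1}-D_k+\alpha^2C^2.$$

This also holds for $k=K$ if we imagine one more repetition. Sum it once over $0\le k<K$ and once over $0\le k\le K$. Since $\Phi_0\ge0$, we obtain

$$\alpha\sum_{k<K}(\Phi_k+\Phi_{k+1})\le R^2-\sum_{k<K}D_k+(K+\tfrac12)\alpha^2C^2.\tag{5}$$

Let $w=(I+A)u_k/2$, whose average is $\bar x_{k+1}$. Every eigenvalue $\mu$ of $A$ satisfies $(1-\mu)(1+\mu)^2/4\le(1-\mu^2)/2$. Thus Lemma 2, applied to $A$, gives

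$$\frac1N\sum_i\|w^i-\bar x_{k+1}\|\le\sqrt{\kappa_\varphi D_k}.$$

The point $(x^i_k+x^i_{k+1})/2$ lies in $\mathcal X$ and within $\alpha C/2$ of $w^i$. By convexity and Lipschitz continuity,

$$\begin{aligned}2\alpha\big(F(\bar x_{k+1})-F^\star\big)&\le\alpha(\Phi_k+\Phi_{k+1})+2\alpha C\sqrt{\kappa_\varphi D_k}+\alpha^2C^2\\&\le\alpha(\Phi_k+\Phi_{k+1})+D_k+(\kappa_\varphi+1)\alpha^2C^2.\end{aligned}$$

Summing and using (5) yields $2\alpha K(F(\hat x)-F^\star)\le R^2+K(\kappa_\varphi+3)\alpha^2C^2$. The choice of $\alpha$ completes the proof. ■

## IV. LOWER BOUND ANALYSIS

We first treat problems without constraints, and then use a box constraint to obtain a sharp result for every network. A *phase* is a stretch of local steps uninterrupted by consensus. A run with $T$ consensus steps has at most $T+1$ phases.

### A. Unconstrained Case

*Theorem 1:* Let $W$ satisfy Assumption 1 and be vertex-transitive with $\lambda\ge0$. Let $1\le K\le\infty$ and $T\ge0$, and put

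$$J=\min\{K,\ 1+(1-\lambda)T\}.$$

Consider rules with common stepsizes, at most $K$ local steps and at most $T$ consensus steps.

1) There are two instances with $\mathcal X=\mathbb R^M$ and $M\le6J+N+1$ such that every rule has error at least $RC/(6\sqrt J)$ on one of them.

2) A rule with constant $\alpha$ and $\varphi$ has error at most $7RC/\sqrt J$ on every instance.

*Proof:* 1) Let the columns of $U\in\mathbb R^{N\times d}$ be an orthonormal basis of the eigenspace of $\lambda$. The projector $UU^\intercal$ commutes with a transitive group, so its diagonal is constant. After a common rescaling, the rows of $U$ are therefore vectors $\theta_i\in\mathbb R^d$ with

$$\|\theta_i\|=1,\qquad\sum_jW_{ij}\theta_j=\lambda\theta_i,\qquad\sum_i\theta_i=0.$$

Take $n=\lfloor6J\rfloor+1$ and $\xi=R/\sqrt{n+1}$. For $x=(p,y,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^d$, define

$$f^i_\sigma(x)=\frac C{\sqrt2}\max\{0,\ H_\sigma(p,y)+\theta_i^\intercal z\}.\tag{6}$$

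These functions are convex, nonnegative and $C$-Lipschitz. They all vanish at $(\xi\mathbf 1,-\sigma\eta,0)$, which has norm at most $R$. Since $\sum_i\theta_i=0$, we have $F_\sigma\ge C(\eta+\sigma y)/\sqrt2$. Hence $F_++F_-\ge2\Delta$ with $\Delta=C\eta/\sqrt2$.

Consider a run on the reference instance. We claim that the local variables always have the form

$$x^i=(p,\,0,\,-\zeta\theta_i),\qquad p\ge0,\quad\zeta\ge0,$$

with $p$ and $\zeta$ independent of $i$. This holds initially, and both operations preserve it:

- A local step does nothing if $h(p)\le\zeta$. Otherwise, it adds $a=\alpha C/\sqrt2$ to one coordinate of $p$ and to $\zeta$.
- A consensus step keeps $p$ and replaces $\zeta$ by $\lambda\zeta$.

To account for steps of arbitrary length, we use the truncated quantities

$$m=\sum_l\min\{p_l,\xi\},\qquad P=\min\{\zeta,2\xi\}.$$

A local step that moves starts from $\zeta<h(p)\le\xi$. It therefore increases $P$ by at least $\min\{a,\xi\}$, while it increases $m$ by at most $\min\{a,\xi\}$. A consensus step keeps $m$. It decreases $P$ by at most $2(1-\lambda)\xi$, because $\min\{\lambda\zeta,2\xi\}\ge\lambda P$. Consequently, at all times,

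$$m\le P+2(1-\lambda)\xi T\le2\xi\big(1+(1-\lambda)T\big).$$

Also $m\le K\xi$, so $m\le2\xi J<n\xi/3$. Some coordinate of $p$ is thus below $\xi/3$, which means that $h(p)>\eta$. Lemma 1 applies. Since $n+1\le8J$,

$$\Delta=\frac{\sqrt2\,RC}{3\sqrt{n+1}}\ge\frac{RC}{6\sqrt J}.$$

2) Choose an odd $\varphi$ with $1\le(1-\lambda)\varphi\le3$. The second eigenvalue of $W^\varphi$ is $\lambda^\varphi\le1/e$, so $\kappa_\varphi<2$ by (2). Let $K'=\min\{K,\lfloor T/\varphi\rfloor\}$, and note that $J\le4(K'+1)$. If $K'\ge1$, use Proposition 1 with $K'$ repetitions. Otherwise, return $0$, which has error at most $RC$. In both cases the error is at most $RC\sqrt{10/(K'+1)}\le7RC/\sqrt J$. ■

*Remark 1:* In the setting of Theorem 1, an accuracy $\epsilon\le RC/12$ requires both

$$K\ge\frac{R^2C^2}{36\,\epsilon^2}\qquad\text{and}\qquad T\ge\frac{R^2C^2}{48(1-\lambda)\epsilon^2}.$$

Both orders are attained at once by $\alpha\asymp\epsilon/C^2$ and $\varphi\asymp1/(1-\lambda)$. This answers the tuning question of [1] for these networks: accuracy should be bought with the stepsize, and $\varphi$ need not depend on $\epsilon$.

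For comparison, Theorem 1 of [1], with $\alpha=\epsilon/C^2$ and its disagreement radius $\beta=\alpha C/6$, asks for $\varphi\ge\log(28MN)/\log(1/\gamma)$. If $\gamma=\lambda$ and one uses the usual $O(R^2C^2/\epsilon^2)$ iterations, no tuning can save more than a factor $O(\log(MN))$ in communication.

Without symmetry, or with individual stepsizes, long steps by some agents can drive $z$ far to the wrong side for others. We handle this by adding a third term to (6).

*Theorem 2:* For every $N\ge2$ and $T\ge0$, there are two instances with $\mathcal X=\mathbb R^M$ and $M=O(N(T+1))$ that have the following property. For every $W$ satisfying Assumption 1, every rule with at most $T$ consensus steps has error at least

$$\frac{RC}{11\sqrt{N(T+1)}}$$

on one of them. The stepsizes may differ between agents, and the number of local steps is unrestricted.

*Proof:* Let $r=\lfloor N/2\rfloor$. Give $r$ agents the sign $s_i=1$ and $r$ agents the sign $s_i=-1$. A remaining agent has $f^i=0$. Take $n=(N+6)(T+1)+1$ and $\xi=R/\sqrt{n+1}$. For scalar $z$, put

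$$f^i_\sigma(p,y,z)=\frac C2\max\{0,\ 2s_iz,\ H_\sigma(p,y)+s_iz\}.$$

As before, these are instances with optimal value $0$, and $F_++F_-\ge2\Delta$ with $\Delta=rC\eta/N$.

Consider a run on the reference instance. All vectors $p^i$ stay nonnegative, so $h(p^i)\le\xi$. Call a step of agent $i$ *productive* if it uses the third term. Only productive steps change $p^i$. Such a step starts from $|s_iz^i|<h(p^i)\le\xi$. It adds $a=\alpha^iC/2$ to one coordinate of $p^i$ and subtracts $a$ from $s_iz^i$.

No local step increases $s_iz^i$. Hence, within a phase, the lengths $a$ of all productive steps of agent $i$ except the last sum to at most $2\xi$.

For every agent and every phase of the run, mark the coordinate changed by the last productive step, if there is one. At most $N(T+1)$ coordinates are marked, so more than $6(T+1)$ are unmarked. Let $m_i$ be the sum of the unmarked coordinates of $p^i$. A phase increases $\max_im_i$ by at most $2\xi$, and a consensus step does not increase it. Thus $m_i\le2\xi(T+1)$ at all times, and every agent has a coordinate below $\xi/3$.

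Lemma 1 applies. Since $r\ge N/3$ and $n+1\le5N(T+1)$, we get $\Delta\ge2RC/(9\sqrt{5N(T+1)})$, which exceeds the stated bound. ■

*Remark 2:* The proof only uses that a consensus step forms convex combinations of the local variables. It therefore covers time-varying and adaptively chosen stochastic weights, as well as exact averaging by a server.

### B. Constrained Case

Let $S^+$ and $S^-$ be disjoint nonempty sets of agents. Their *capacity* is

$$\Gamma=\min\{\mathcal E(\psi):\ \psi=1\text{ on }S^+,\ \psi=-1\text{ on }S^-\}.$$

Clipping does not increase $\mathcal E$, so there is a minimizer with $|\psi_i|\le1$. The vector $(I-W)\psi$ vanishes outside $S^+\cup S^-$, is nonnegative on $S^+$, and is nonpositive on $S^-$. Hence

$$\|(I-W)\psi\|_1=\Gamma\ge(1-\gamma)\|\psi-\bar\psi\mathbf 1\|^2\ge2(1-\gamma).\tag{7}$$

A network can have bottlenecks at several scales. The following lemma collects them, using Maz'ya's dyadic truncation argument [15].

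*Lemma 3:* Under Assumption 1, there are finitely many mutually disjoint sets $S^+_k,S^-_k$ with $|S^+_k|=|S^-_k|=r_k\ge1$ whose capacities $\Gamma_k$ satisfy

$$\sum_k r_k^2/\Gamma_k\ge N\kappa/256.$$

*Proof:* Let $\chi$ give equality in Lemma 2, with $\bar\chi=0$. After changing its sign if necessary, at most $N/2$ entries are positive. These entries sum to $\|\chi\|_1/2$.

Let $S^+_k=\{i:2^k\le\chi_i<2^{k+1}\}$, for those $k\in\mathbb Z$ for which this set is nonempty. Choose disjoint sets $S^-_k\subseteq\{i:\chi_i\le0\}$ of the same sizes. Then $\sum_k2^kr_k\ge\|\chi\|_1/4$.

Let $\chi^{(k)}$ be $\chi$ clipped to $[2^{k-1},2^k]$. It equals $2^k$ on $S^+_k$ and $2^{k-1}$ on $S^-_k$. Shifting and rescaling it gives $4^k\Gamma_k\le16\,\mathcal E(\chi^{(k)})$. Moreover, $\sum_k|\chi^{(k)}_i-\chi^{(k)}_j|\le|\chi_i-\chi_j|$, so $\sum_k\mathcal E(\chi^{(k)})\le\mathcal E(\chi)$. By the Cauchy–Schwarz inequality,

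$$\sum_k\frac{r_k^2}{\Gamma_k}\ge\frac{(\sum_k2^kr_k)^2}{\sum_k4^k\Gamma_k}\ge\frac{\|\chi\|_1^2}{256\,\mathcal E(\chi)}=\frac{N\kappa}{256}.\qquad■$$

*Theorem 3:* Let $W$ satisfy Assumption 1, and let $T\ge N^{3/2}/(1-\gamma)^2$. Consider rules with at most $T$ consensus steps, arbitrary individual stepsizes, and any number of local steps.

1) There are two instances, on a common box $\mathcal X$ contained in the ball of radius $R$, such that every rule has error at least $\frac1{70}RC\sqrt{\kappa(W)/T}$ on one of them.

2) A rule with $\varphi=1$ and a constant common stepsize has error at most $3RC\sqrt{\kappa(W)/T}$ on every instance.

*Proof:* Part 2 follows from Proposition 1 with $K=T$, since $\kappa+3\le9\kappa$ by (2).

For part 1, we attach a separate block of variables to each pair of sets in Lemma 3. We first analyze one block and omit its index $k$.

*Construction.* Let $\psi$ be the minimizer in (7), and put $q=\Gamma T/N$. By (7) and the assumption on $T$,

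$$q\ge\frac{2\sqrt N}{1-\gamma}\ge1+\frac{\sqrt N}{1-\gamma}\ge2.\tag{8}$$

For a radius $\rho>0$ to be chosen below, take $n=\lfloor12q\rfloor+1$ and $\xi=\rho/(4\sqrt q)$. The variables of the block range over

$$(p,y,z)\in[-\xi,\xi]^n\times[-\xi,\xi]\times[-2\xi,2\xi].$$

This box lies in the ball of radius $\rho$, because $n+5\le16q$. Each agent $i\in S^+\cup S^-$ receives the function

$$f^i_\sigma=\frac C{\sqrt2}\max\{0,\ H_\sigma(p,y)+\psi_iz\}.$$

Agents that belong to no pair receive $f^i=0$. The set $\mathcal X$ is the product of the boxes. Since the pairs are disjoint, each function depends on at most one block and is $C$-Lipschitz.

*Total progress.* Consider a run on the reference instance. Then $0\le p^i_l\le\xi$ at all times. Define

$$m_i=\sum_lp^i_l,\qquad\zeta_i=-\psi_iz^i,\qquad P=\sum_i\zeta_i\le2\xi N.$$

A local step changes this block only at agents $i\in S^+\cup S^-$ with $\zeta_i<h(p^i)\le\xi$. Put $a=\alpha^iC/\sqrt2$. After projection, $m_i$ has increased by at most $\min\{a,\xi\}$. At the same time, $\zeta_i$ has increased by $\min\{a,2\xi-\zeta_i\}\ge\min\{a,\xi\}$. Thus no local step increases $m_i-\zeta_i$.

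A consensus step preserves $\sum_im_i$. It changes $P$ by $\sum_i[(I-W)\psi]_iz^i$, which is at least $-2\xi\Gamma$ by (7). Therefore $\sum_im_i\le P+2\xi\Gamma T$, and

$$\bar m\le2\xi(1+q).\tag{9}$$

*Individual progress.* Since $|\zeta_i|\le2\xi$, one phase increases $m_i$ by at most $4\xi$. At any time after exactly $t$ consensus steps, we can thus write $m=\sum_{s=0}^tW^{t-s}\delta_s$ with $\delta_s\in[0,4\xi]^N$. Each row of $W^s-\mathbf 1\mathbf 1^\intercal/N$ sums to zero and has $\ell_1$ norm at most $\sqrt N\gamma^s$. Subtracting $2\xi\mathbf 1$ from each $\delta_s$ gives

$$m_i-\bar m\le2\xi\sqrt N/(1-\gamma).$$

Together with (8) and (9), this yields $m_i\le4\xi q<n\xi/3$. Hence $h(p^i)>\eta$ for every agent at all times.

*Combining the blocks.* All functions vanish when each block is set to $(\xi_k\mathbf 1,-\sigma\eta_k,0)$, so the optimal value is $0$. Since $|S^+_k|=|S^-_k|$, summing the second terms of the maxima cancels the variables $z$. We obtain $F_++F_-\ge2\Delta$ with

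$$\Delta=\sum_k\frac{2r_k}N\cdot\frac{C\eta_k}{\sqrt2}=\frac{\sqrt2\,C}{6\sqrt{NT}}\sum_k\frac{\rho_kr_k}{\sqrt{\Gamma_k}}.$$

Choose $\rho_k$ proportional to $r_k/\sqrt{\Gamma_k}$, with $\sum_k\rho_k^2=R^2$. Lemma 3 gives

$$\Delta\ge\frac{\sqrt2}{96}RC\sqrt{\kappa/T}\ge\frac1{70}RC\sqrt{\kappa/T},$$

and Lemma 1 completes the proof. ■

*Remark 3:* In all three theorems, the two instances do not depend on the rule. The bounds hold even if the rule is told everything about them except the sign $\sigma$.

## V. EXAMPLES

Let $L$ denote the Laplacian of the communication graph.

For a ring with $W=I-L/4$, we have $1-\lambda=\sin^2(\pi/N)$. By Theorem 1, the best tuning with common stepsizes needs $\Theta(N^2R^2C^2/\epsilon^2)$ consensus steps to reach accuracy $\epsilon\le RC/12$. The method of [4] needs $O(NRC/\epsilon)$. The best possible communication cost of (3) is thus of the order of the square of the primal-dual bound.

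On any vertex-transitive network, applying Lemma 2 to the vectors $\theta_i$ gives $\kappa\ge2/(\pi(1-\lambda))$. In view of (2), Theorems 1 and 3 then give the same order when local steps are unlimited and $T$ is large.

On other networks, the spectral gap can be misleading. Attach one extra vertex by a single edge to a complete graph on $N-1\ge2$ vertices, and let $W=I-L/N$. The eigenvalues of $L$ are $0$, $1$, $N$, and $N-1$ with multiplicity $N-3$. Hence $1-\lambda=1/N$.

The eigenvector for the eigenvalue $1$ equals $N-2$ at the extra vertex, $0$ at its neighbor, and $-1$ elsewhere. Its $\ell_1$ norm is at most twice its Euclidean norm. It follows that $\kappa\le4+N/(N-1)<6$. By Theorem 3, the optimal error for large $T$ is $\Theta(RC/\sqrt T)$, with constants independent of $N$.

## VI. CONCLUSIONS AND FUTURE WORK

We have shown that no choice of nonnegative stepsizes, schedule and output makes subgradient steps with nonnegative consensus weights converge faster than $1/\sqrt T$ in the worst case, when the dimension is unrestricted. In the settings of Theorems 1 and 3, constant parameters are optimal up to an absolute factor, including the dependence on the network. A faster rate requires an operation outside Definition 2, such as the dual update in [4], [5].

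Some cases remain open. For unconstrained problems outside the setting of Theorem 1, we determine the exponent of $T$ but not the network factor: Theorem 2 and Proposition 1 differ by a factor of order $\sqrt{N\kappa}$. We do not know whether Theorem 3 extends to (3), where a long step reaches the neighbors before it is projected. We have also not determined the best constants, or what tuning can achieve in a fixed dimension.
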